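# Minimizers at Which All Weighted-Newton Methods Keep Their Scalar Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted-Newton method of order at most four for scalar equations has that order in every Banach space, but higher orders can be lost. We ask at which minimizers with positive definite Hessian no method loses anything. For a polynomial potential of degree $d\ge3$ on a Hilbert space, we show that all orders are kept as soon as order $3d-4$ is kept, and that this number cannot be lowered. For analytic potentials in finite dimension we give the complete list. It consists of the orthogonal sums of spectral functions of three kinds, attached to Euclidean Jordan algebras, to quartic solutions of an eikonal equation, and to symmetric spaces with Weyl group $B_r$ or $D_r$. The second kind includes potentials built on inhomogeneous isoparametric hypersurfaces. Among even quartic potentials, one explicit method with two Jacobian evaluations has order at least nine on this list and exactly seven off it.

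**Mathematics Subject Classification:** 65H10, 49M15, 17C20, 53C40

**Keywords:** Weighted-Newton method, Order of convergence, Jordan algebra, Isoparametric submanifold

## 1 Introduction

Let $f$ be a $C^\infty$ mapping from an open subset of a real Banach space $E$ into $E$, and let $x^*$ be a root at which $f'(x^*)$ is invertible. Ouarit, Souissi and Ziani [13] study iteration functions $F(x)=x-f'(x)^{-1}G(x)f(x)$ whose weight $G$ is built from a quotient of two Jacobians. We allow any finite number of such quotients. With $s=-f'(x)^{-1}f(x)$, a *weighted-Newton method* is a rule

$$T_j=f'(x)^{-1}f'(x+W_{j-1}s)\quad(1\le j\le n),\qquad F(x)=x+W_ns. \tag{1}$$

Here $W_j$ is a fixed expression in $I,T_1,\dots,T_j$. It is formed by real linear combinations, products, and inverses of expressions that are nonzero when every $T_i$ equals $1$. The weight is $G=f'(x)W_nf'(x)^{-1}$, and the families constructed in [13] have $n=1$.

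A method has *order $p$* at $x^*$ if $F(x)-x^*=O(\|x-x^*\|^p)$, so "order" means "order at least". It has *scalar order $p$* if this holds at every simple root of every smooth real function of one variable. We call $x^*$ *$p$-faithful* if every method of scalar order $p$ has order $p$ at $x^*$, and *faithful* if this is so for all $p$.

**Remark 1.1** Every root is 4-faithful, by Theorem 2.2 below. This accounts for the passage to Banach spaces of Jarratt's method [10] and of the fourth order family of [13]. Remark 4.8 of [13] proposes going on to higher orders, where the passage is no longer automatic.

Our question is the following. *For which potentials $\Phi$ is a nondegenerate minimizer a faithful root of $f=\nabla\Phi$?* The condition concerns a single point, and the third derivative of $\Phi$ may vanish there.

Scalar methods of arbitrarily high order that use one function value and several derivative values go back to Brent [2]. The gap between scalar and vector order conditions is classical for Runge–Kutta methods [4], and the grouping of trees by their node degrees is developed in [3]. Section 2 adapts these ideas. For cubic potentials, the resulting algebraic problem is power-associativity, which was settled by Jordan, von Neumann and Wigner [11] and by Albert [1]. Hildebrand [9] obtains Jordan algebras from potentials in another way, through a differential equation imposed at all points.

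The functions in our list are known objects: see [7] for Jordan algebras, [12] for Cartan subspaces, and [6] for the triple products of isoparametric quartics. To our knowledge, the finite test for degrees above three and the completeness of the list are new. The proof of completeness uses Thorbergsson's homogeneity theorem [16].

Section 2 translates faithfulness into identities between derivatives, in any Banach space. Section 3 reduces these identities, at a minimizer in a Hilbert space, to those with at most three factors. Section 4 solves them for analytic potentials in finite dimension, and the classification is Theorem 4.6. Section 5 presents an explicit test method and three examples.

## 2 General framework for faithful roots

We first fix some notation. For $k\ge2$ put $m_k(x)=f'(x)^{-1}f^{(k)}(x)$. A *tree* is either a leaf $\bullet$ or a list $[\tau_1,\dots,\tau_k]$ of $k\ge2$ trees, joined at a *node of arity $k$*. Its *degree* $|\tau|$ is its number of leaves, which equals $1+\sum(k-1)$, summed over the nodes. Its value is defined by

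$$\bullet(x;e)=e,\qquad[\tau_1,\dots,\tau_k](x;e)=m_k(x)\big(\tau_1(x;e),\dots,\tau_k(x;e)\big).$$

We write $m_k=m_k(x^*)$ and $\tau(e)=\tau(x^*;e)$. Two trees are *similar* if they have the same number of nodes of each arity. When $E=\mathbb R$, similar trees have equal values.

**Lemma 2.1** For every finite real combination $\sum\gamma_\tau\tau$ and every $p$, there is a method (1), independent of $E$ and $f$, such that
$$F(x)=x+\sum\gamma_\tau\,\tau(x;s)+O(\|s\|^p).$$

**Proof.** The lists of quotients of several methods can be concatenated, so it suffices to treat one tree. For a leaf take $W_0=I$.

Let $\tau=[\tau_1,\dots,\tau_k]$, and suppose that increments $u_i=\tau_i(x;s)+O(\|s\|^p)$ of the form $Ws$ have been obtained. For fixed $\mu\in\mathbb R^{k-1}$ put $v=\sum_{i<k}\mu_iu_i$. The vector
$$f'(x)^{-1}f'(x+v)u_k=u_k+\sum_{j=1}^{p+k}\frac1{j!}\,m_{j+1}(x)(v,\dots,v,u_k)+O(\|s\|^p)$$
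is again of the form $Ws$. Its main part is a polynomial in $\mu$ of degree at most $p+k$, in which $\mu_1\cdots\mu_{k-1}$ has coefficient $m_k(x)(u_1,\dots,u_k)$. By interpolation, this coefficient is a fixed linear combination of the values at finitely many fixed $\mu$. ∎

**Theorem 2.2** The root $x^*$ is $p$-faithful if and only if $\tau(e)=\tilde\tau(e)$ for all $e\in E$ and all similar trees $\tau,\tilde\tau$ of degree less than $p$.

**Proof.** *Necessity.* The vector $h=x^*-x$ satisfies
$$h=s-\sum_{2\le k<p}\frac1{k!}m_k(x)(h,\dots,h)+O(\|h\|^p),$$
and $\|h\|$ is comparable with $\|s\|$. Repeated substitution expresses $h$, up to $O(\|s\|^p)$, as a universal combination of trees evaluated at $(x;s)$. Add $\tau-\tilde\tau$ to this combination and apply Lemma 2.1. The resulting method satisfies
$$F(x)-x^*=\tau(x;s)-\tilde\tau(x;s)+O(\|s\|^p),$$
so it has scalar order $p$. At $x=x^*-\varepsilon e$ the right side equals $\varepsilon^{|\tau|}(\tau(e)-\tilde\tau(e))+O(\varepsilon^{|\tau|+1})$. Since $|\tau|<p$, order $p$ forces $\tau(e)=\tilde\tau(e)$.

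*Sufficiency.* Replacing $f$ by $f'(x^*)^{-1}f$ does not change (1), so assume $f'(x^*)=I$. Call a function of $e=x-x^*$ *expandable* if it equals $\sum_{|\tau|<p}\beta_\tau\tau(e)+O(\|e\|^p)$ with coefficients independent of $E$ and $f$. Both $e$ and $f(x^*+e)$ are expandable.

Consider the operators $\omega I+O(\|e\|)$, with $\omega$ a fixed number, that preserve expandability. By Taylor's formula they include $f'(x^*+v)$ for every expandable $v$. They are closed under linear combinations and products and, by the Neumann series, under inversion when $\omega\ne0$. Induction on $j$ in (1) shows that $F(x)-x^*$ is expandable.

For $f(x)=x+\sum_{2\le k<p}a_kx^k/k!$ on $\mathbb R$, different similarity classes give different monomials in the $a_k$. Scalar order $p$ therefore implies that the $\beta_\tau$ sum to zero over each class. If similar trees agree at $x^*$, the whole sum vanishes. ∎

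Similar trees of degree at most three differ only in the order of their subtrees, which proves Remark 1.1.

## 3 Testing faithfulness at a minimizer

From now on $E$ is a Hilbert space, $f=\nabla\Phi$, and $\Phi''(x^*)$ is positive definite and invertible. We take $x^*=0$ and $\Phi(0)=0$, and we use $\Phi''(0)$ as the inner product. This multiplies $f$ by a fixed operator and leaves (1) unchanged. Then $f'(0)=I$, and
$$\langle m_k(u_1,\dots,u_k),u_0\rangle=\Phi^{(k+1)}(0)(u_0,\dots,u_k) \tag{2}$$
is symmetric in all its arguments. We call $\Phi$ faithful if the root $0$ is faithful.

For $e\in E$ define
$$A_k=m_k(e,\dots,e,\cdot),\qquad\xi_k=A_ke,\qquad B_k(u)=(k-1)\,m_k(e,\dots,e,u,\cdot).$$
The operators $A_k$ and $B_k(u)$ are self-adjoint, and $B_k(u)$ is the derivative of $A_k$ in the direction $u$. With primes denoting derivatives in $e$, every polynomial vector field $\eta$ satisfies
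$$\xi_k'=kA_k,\qquad B_k(u)e=(k-1)A_ku,\qquad(A_k\eta)'=B_k(\eta)+A_k\eta'. \tag{3}$$
The derivative of a gradient is self-adjoint. The last identity therefore gives
$$\eta\text{ and }A_k\eta\text{ are gradients}\ \Longrightarrow\ A_k\eta'=\eta'A_k. \tag{4}$$
We write $q(A)$ for a real polynomial in finitely many of the $A_k$.

**Theorem 3.1** The following statements are equivalent.

(i) $\Phi$ is faithful.

(ii) Similar trees with at most three nodes agree for all $e$.

(iii) For every $e$ the operators $A_k$ commute, and for all polynomials $q_1,\dots,q_k$,
$$m_k\big(q_1(A)e,\dots,q_k(A)e\big)=A_k\,q_1(A)\cdots q_k(A)\,e. \tag{5}$$

When they hold, each $A_k$ commutes with each $B_l(\xi_j)$, and every field $A_{k_1}\cdots A_{k_\nu}e$ is a gradient.

**Proof.** Theorem 2.2 shows that (i) implies (ii). Under (iii), a tree with arities $k_1,\dots,k_\nu$ has the value $A_{k_1}\cdots A_{k_\nu}e$, by induction, so (i) holds. We now assume (ii).

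Let $\tau$ be a tree of degree $n$ with at most three nodes. The derivative of $\langle\tau(e),e\rangle$ in a direction $w$ is a sum of $n+1$ terms, one for each occurrence of $e$. By (2), each term equals $\langle\tilde\tau(e),w\rangle$, where $\tilde\tau$ is obtained by moving the root of the tree to that occurrence. This operation preserves arities. Hence $\nabla\langle\tau(e),e\rangle=(n+1)\tau(e)$, and $\tau(e)$ is a gradient.

Applying (4) to $\eta=\xi_l$ shows that $A_k$ commutes with $A_l$. Applying it to $\eta=A_l\xi_j$ shows that $A_k$ commutes with $B_l(\xi_j)+jA_lA_j$, and hence with $B_l(\xi_j)$.

Call $\eta=A_{k_1}\cdots A_{k_\nu}e$ a *word*, of degree $n=1+\sum(k_i-1)$. Differentiate it in the direction $\xi_j$, move each factor $B_{k_i}(\xi_j)$ to the right, and use (3). The result is $\eta'\xi_j=nA_j\eta$. If $\eta$ is a gradient, it follows that
$$\nabla\langle\xi_j,\eta\rangle=\xi_j'\eta+\eta'\xi_j=(j+n)A_j\eta.$$
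By induction from $\eta=e$, every word is a gradient. By (4), $\eta'$ then commutes with all the $A_k$, and Euler's identity $\eta'e=n\eta$ gives
$$\eta'\,q(A)e=n\,q(A)\eta. \tag{6}$$

Finally we show, by induction on $i\le k$, that all words $\eta_l=q_l(A)e$, of degrees $n_l$, satisfy
$$m_k(\eta_1,\dots,\eta_i,e,\dots,e)=A_kq_1(A)\cdots q_i(A)e.$$
The case $i=0$ is trivial. For $i<k$, differentiate the identity in the direction of a word $q(A)e$, and put $\zeta=A_kq_1(A)\cdots q_i(A)q(A)e$. By (6) and the induction hypothesis,
$$\Big(\sum n_l\Big)\zeta+(k-i)\,m_k(\eta_1,\dots,\eta_i,q(A)e,e,\dots,e)=\Big(k-i+\sum n_l\Big)\zeta.$$
This is the case $i+1$. The case $i=k$ and multilinearity give (5). ∎

**Theorem 3.2** Let $\Phi$ be a polynomial of degree $d\ge3$. If its minimizer $0$ is $(3d-4)$-faithful, then it is faithful. For no $d\geq 3$ can $3d-4$ be replaced by $3d-5$, even in $\mathbb R^2$.

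**Proof.** Trees with a node of arity at least $d$ vanish. The remaining trees with at most three nodes have degree at most $3d-5$. Theorems 2.2 and 3.1 give the first assertion.

For the second, put $k=d-1$ and
$$\Phi(x)=\frac{\|x\|^2}2+\frac{x_1^d}{d!}+\frac{b\,x_1^{d-2}x_2^2}{2\,(d-2)!}.$$
Only $m_k$ is nonzero. A nonvanishing tree of degree less than $3d-5$ has at most two nodes, and its value is determined by their number. So the root is $(3d-5)$-faithful.

To first order in the $\varepsilon_i$, we have $m_k((1,\varepsilon_1),\dots,(1,\varepsilon_k))=(1,b\sum\varepsilon_i)$. At $e=(1,\varepsilon)$, the second component of $A_k^3e-m_k(\xi_k,\xi_k,e,\dots,e)$ is therefore
$$b\big[k-1+b(k-1+bk)\big]\varepsilon-b\big[k-2+2bk\big]\varepsilon=b(1-b)(1-kb)\,\varepsilon, \tag{7}$$
up to $O(\varepsilon^2)$. For $b=-1$ these two similar trees differ. ∎

**Remark 3.3** For $d=3$, condition (ii) reads $e^2\circ e^2=e\circ(e\circ e^2)$ for the product $u\circ v=m_2(u,v)$. The commutation of $A_2$ with $B_2(\xi_2)$ is the Jordan identity. This is the classical case [1, 11].

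## 4 Generating all faithful potentials

In this section $E$ has finite dimension and $\Phi$ is analytic near $0$, so that
$$\Phi(x)=\frac{\|x\|^2}2+\sum_{k\ge2}\frac{\langle\xi_k(x),x\rangle}{(k+1)!}.$$
Identities involving $\Phi$ are read degree by degree in this series.

A *frame* is an orthonormal family $c_1,\dots,c_r$ for which there are numbers $a_k(c_i)$ with
$$\xi_k\Big(\sum t_ic_i\Big)=\sum a_k(c_i)\,t_i^k\,c_i\qquad(k\ge2,\ t\in\mathbb R^r). \tag{8}$$
The sequence $a(c_i)=(a_k(c_i))_{k\ge2}$ is the *profile* of $c_i$. Replacing $c_i$ by $-c_i$ changes the sign of $a_k(c_i)$ for even $k$ only.

**Theorem 4.1** The potential $\Phi$ is faithful if and only if every point lies in the span of a frame. In that case every method (1), started near $0$, reduces to independent scalar iterations on the coordinates $t_i$.

**Proof.** By polarization of (8), each $m_k$ acts coordinatewise on the span of a frame, so similar trees agree there. The mapping $f$ and its Jacobians also act coordinatewise on this span, which gives the last assertion.

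Conversely, let $\Phi$ be faithful. Write $e=\sum e_i$, where the $e_i$ are the nonzero components of $e$ in the joint eigenspaces of the commuting operators $A_k$. The projections onto these eigenspaces are polynomials in the $A_k$. By (5), $m_k(e_{i_1},\dots,e_{i_k})$ is zero unless all the indices are equal, and it is then a multiple of $e_{i_1}$. So the vectors $c_i=e_i/\lambda_i$, with $\lambda_i=\|e_i\|$, form a frame. ∎

We call this last frame the *canonical frame* of $e$. It satisfies
$$A_kc_i=a_k(c_i)\lambda_i^{k-1}c_i. \tag{9}$$

A potential is called *spectral* if
$$\Phi(x)=\sum_{i=1}^r\phi(\lambda_i(x)),\qquad\phi(t)=\tfrac12t^2+O(t^3)\ \text{ analytic},$$
in one of the following three situations.

**Type I.** $E$ is a Euclidean Jordan algebra of rank $r$ with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and the $\lambda_i(x)$ are the eigenvalues of $x$. The case $E=\mathbb R$ is included.

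**Type II.** $\phi$ is even, $r=2$, and there is a quartic form $Q$ such that
$$\|\nabla Q(x)\|^2=16\|x\|^6,\qquad\lambda_{1,2}^2=\frac12\left(\|x\|^2\pm\sqrt{\frac{\|x\|^4+Q(x)}2}\right). \tag{10}$$

**Type III.** $\phi$ is even, $r\ge3$, and $E=\mathfrak p$ for a Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a noncompact simple real Lie algebra, with a multiple of the Killing form as inner product. A maximal abelian subspace $\mathfrak a\subset\mathfrak p$ has an orthonormal basis $c_1,\dots,c_r$ in which the Weyl group is $B_r$ (all signed permutations) or $D_r$ (those with an even number of sign changes). The $\lambda_i(x)$ are the coordinates of a point of $\mathfrak a$ on the orbit of $x$ under $K=\exp\operatorname{ad}\mathfrak k$.

The power sums of the $\lambda_i$ that occur in $\Phi$ are polynomials in $x$. They equal $\operatorname{tr}x^l$ in type I and are polynomials in $\|x\|^2$ and $Q$ in type II. In type III this follows from Chevalley's theorem that Weyl-invariant polynomials on $\mathfrak a$ extend to $K$-invariant polynomials on $\mathfrak p$. The power sum of degree $l\ge2$ is bounded by $\|x\|^l$, so every admissible $\phi$ gives an analytic $\Phi$.

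**Lemma 4.2** Spectral potentials are faithful.

**Proof.** We use Theorem 4.1. In type I, every point lies in the span of a Jordan frame [7], and $\nabla\operatorname{tr}x^l=lx^{l-1}$ gives (8).

In type III, the gradient of an invariant polynomial at a regular point of $\mathfrak a$ is normal to the orbit, so it lies in $\mathfrak a$. By continuity this holds on all of $\mathfrak a$. Hence $c_1,\dots,c_r$ and its images under $K$ are frames, and their spans cover $E$.

In type II, let $\|x\|=1$. The gradient of $Q$ on the unit sphere has squared norm $16(1-Q^2)$, so $|Q|\le1$ there. If $|Q(x)|=1$, then $\nabla Q(x)$ is parallel to $x$, and $x$ alone is a frame.

Otherwise $\vartheta=\frac14\arccos Q$ has a gradient of norm one on the sphere near $x$. Its gradient line through $x$ is therefore a geodesic arc, which can be written $\cos\vartheta\,c_1+\sin\vartheta\,c_2$. On the cone over this arc, and hence on the whole plane, $\nabla Q$ lies in the plane and
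$$Q(t_1c_1+t_2c_2)=t_1^4-6t_1^2t_2^2+t_2^4. \tag{11}$$
Then $\{\lambda_1^2,\lambda_2^2\}=\{t_1^2,t_2^2\}$, and $c_1,c_2$ is a frame. ∎

We turn to the converse. Call $\Phi$ *decomposable* if $\Phi(x)=\Phi(Px)+\Phi(x-Px)$ for an orthogonal projection $P\ne0,I$. The next lemma recovers the power sums of low degree, even when they do not occur in the series of $\Phi$.

**Lemma 4.3** Let $\Phi$ be faithful, indecomposable and not quadratic. There are an integer $r$, an analytic function $\phi$, and forms $\sigma_l$ with the following property. Every point of $E$ lies in the span of an orthonormal family $c_1,\dots,c_r$ such that, for all $x=\sum t_ic_i$,
$$\Phi(x)=\sum\phi(t_i),\qquad\sigma_l(x)=\sum t_i^l,\qquad\nabla\sigma_l(x)=l\sum t_i^{l-1}c_i. \tag{12}$$
The forms $\sigma_l$ are defined for all even $l\ge2$, and for all $l\ge1$ if $\phi$ is not even.

**Proof.** *Step 1: generic points.* Let $r$ be the largest size of a canonical frame. Choose a point where it is attained, and a finite linear combination $L=L(e)$ of the $A_k$ with distinct eigenvalues on that frame. The Gram determinant of $e,Le,\dots,L^{r-1}e$ is then a nonzero polynomial in $e$. The set $U$ where it does not vanish is open and dense. Being semialgebraic, it has finitely many components.

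For $e\in U$, the canonical frame has $r$ members, on which $L$ has distinct eigenvalues $\mu_1,\dots,\mu_r$. Put $\chi(\mu)=\prod(\mu-\mu_i)$. Solving $\chi(L)e=0$ with the Gram matrix shows that the coefficients of $\chi$ are rational in $e$, without poles on $U$. Moreover,
$$e_i=\frac{\chi_i(L)e}{\chi'(\mu_i)},\qquad\chi_i(\mu)=\frac{\chi(\mu)-\chi(\mu_i)}{\mu-\mu_i}. \tag{13}$$
In particular $\mu_i$, $\lambda_i$ and $c_i$ are locally smooth functions on $U$.

*Step 2: profiles and gradients.* The differential of $a_k(c_i)=\langle\xi_k(c_i),c_i\rangle$ is $(k+1)a_k(c_i)\langle c_i,dc_i\rangle=0$. So profiles are locally constant, and only finitely many occur on $U$.

Let $\eta=q(A)e$ be a word of degree $n$. It is a gradient, so $\nabla\langle\eta,e\rangle=(n+1)\eta$. By (9), $\eta=\sum q(a(c_i))\lambda_i^nc_i$. It follows that
$$\sum_i\theta_i(q)\,\lambda_i\,(\nabla\lambda_i-c_i)=0,$$
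where $\theta_i(q)$ is the eigenvalue of $q(A)$ on $c_i$. By linearity this holds for every polynomial $q$. At a given point we may take $q(A)$ to be a joint eigenprojection, and so
$$\nabla\lambda_i=c_i. \tag{14}$$

*Step 3: rationality.* Since $\Phi$ is not quadratic, some nonzero profile $a$ occurs on $U$. Let $J=J(e)$ be the set of indices $i$ for which $c_i$ or $-c_i$ has profile $a$. For $i\in J$, change the signs of both $c_i$ and $\lambda_i$ if necessary, so that $a(c_i)=a$. Equations (9) and (14) are preserved. Put
$$\sigma_l(e)=\sum_{i\in J}\lambda_i^l,\qquad\phi(t)=\frac{t^2}2+\sum_{k\ge2}\frac{a_kt^{k+1}}{(k+1)!}.$$
The function $\phi$ is analytic, because $\phi(t)=\Phi(tc_i)$ for $i\in J$.

Call a quantity indexed by $i$ *rational* if it equals $R(e,\mu_i)$ throughout $U$, for one rational function $R$ whose denominator does not vanish at these points. By the theorem on symmetric polynomials, its sum over $i$ is a rational function of $e$.

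By (13), $e_i$ is rational. So are $\lambda_i^2=\|e_i\|^2$ and $\langle\xi_k(e_i),e_i\rangle=a_k(c_i)\lambda_i^{k+1}$. Consequently $a_k(c_i)$ for odd $k$, and $a_k(c_i)a_{k'}(c_i)$ for even $k,k'$, are rational. These numbers determine the profile up to the change $c_i\mapsto-c_i$. Since there are finitely many profiles, the indicator of $i\in J$ is a polynomial in finitely many of them.

Thus $\sigma_l$ is a rational function for even $l$. If $\phi$ is not even, then $a_k\ne0$ for some even $k$, and for $i\in J$
$$\lambda_i=\frac{\langle\xi_k(e_i),e_i\rangle}{a_k\|e_i\|^k}.$$
In this case $\sigma_l$ is a rational function for every $l$.

*Step 4: polynomiality.* Choose $k$ with $a_k\ne0$. On a small ball in $U$, (9) gives $\det(a_k\lambda_i^{k-1}I-A_k)=0$ for $i\in J$. Up to a constant factor, this is a monic equation for $\lambda_i$ with coefficients in the polynomial ring $\mathbb R[E]$. So $\sigma_l$ is integral over $\mathbb R[E]$. This ring is integrally closed and $\sigma_l$ is rational, hence $\sigma_l$ is a polynomial.

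*Step 5: splitting.* Fix $e\in U$. For $t$ near $\lambda$, the point $x=\sum t_ic_i$ lies in $U$ and has the same canonical frame, since $L(x)$ still has distinct eigenvalues on the $c_i$. By (14),
$$\sigma_l(x)=\sum_{i\in J}t_i^l,\qquad\nabla\sigma_l(x)=l\sum_{i\in J}t_i^{l-1}c_i.$$
These polynomial identities extend to all $t$.

The self-adjoint linear operator $P=\frac12\nabla\sigma_2$ thus fixes $c_i$ for $i\in J$ and annihilates the other $c_i$. Therefore $P^2e=Pe$ and, by (8), $\Phi(e)=\Phi(Pe)+\Phi(e-Pe)$. Both identities extend from $U$ to $E$. As $P\neq0$ and $\Phi$ is indecomposable, $P=I$, and $J$ contains every index. This proves (12) for points of $U$. Other points are reached by limits, because orthonormal $r$-tuples form a compact set. ∎

**Lemma 4.4** In the setting of Lemma 4.3, suppose that there are a vector $u$, a cubic form $\sigma_3$, and a collection of families satisfying (12) whose spans cover a nonempty open set. Suppose that each of these families satisfies $\sum c_i=u$ and $\nabla\sigma_3(\sum t_ic_i)=3\sum t_i^2c_i$. Then $\Phi$ is of type I.

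**Proof.** Define a commutative product by $\langle x\circ y,z\rangle=\frac16\sigma_3'''(x,y,z)$. Then $c_i\circ c_j=\delta_{ij}c_i$. The identities $u\circ x=x$ and $x^2\circ x^2=x\circ(x\circ x^2)$ hold on an open set, hence everywhere. Theorem 3.1, applied to $\frac12\|x\|^2+\frac16\sigma_3$, gives the Jordan identity. So $E$ is a Euclidean Jordan algebra.

The rank is the generic dimension of the unital subalgebra generated by one element. This dimension is at most $r$ on an open set, and equals $r$ when the $t_i$ are distinct. Hence the rank is $r$, our families are Jordan frames, and the $t_i$ are the eigenvalues. The identities $\|x\|^2=\operatorname{tr}x^2$ and $\Phi(x)=\operatorname{tr}\phi(x)$ hold on an open set, and therefore everywhere. ∎

For the remaining case we need some geometry. A submanifold of a Euclidean space is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We use the following theorem of Thorbergsson [16].

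*A compact connected isoparametric submanifold of codimension at least three, which lies in no affine hyperplane and is not an extrinsic product, is congruent to a principal orbit of the isotropy representation of an irreducible symmetric space.*

Such a representation is an action of $K$ on $\mathfrak p$ for a Cartan decomposition as above. The normal spaces of a principal orbit are maximal abelian subspaces, its curvature normals are proportional to the restricted roots, and its parallel normal fields are $K$-equivariant [15].

**Lemma 4.5** In the setting of Lemma 4.3, if $\phi$ is even, then $\Phi$ is spectral.

**Proof.** If $r\le2$, put $Q=4\sigma_4-3\|x\|^4$. By (12), on each span $Q$ has the form (11), with $t_2=0$ when $r=1$, and its gradient lies in the span. This gives (10), so $\Phi$ is of type II. From now on let $r\ge3$.

*Step 1: a level set.* Fix $\lambda_1>\dots>\lambda_r>0$, and let $M$ be a connected component of
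$$\Big\{x:\ \sigma_{2j}(x)=\sum_i\lambda_i^{2j},\quad1\le j\le r\Big\}.$$
By Newton's identities, every $x\in M$ can be written $\sum\lambda_ic_i(x)$ with a family satisfying (12). A Vandermonde determinant shows that the gradients $\nabla\sigma_{2j}$, $1\le j\le r$, are independent on $M$. It also shows that $c_i=\nabla h_i$ on $M$, for a fixed linear combination $h_i$ of these forms. Thus $M$ is a compact submanifold of codimension $r$, with smooth normal frame $c_1,\dots,c_r$. Its normal spaces cover an open set.

The field $\nabla h_i$ maps each normal space into itself. Its self-adjoint derivative therefore preserves the normal space and the tangent space. So the $c_i$ are parallel normal fields, and by the Ricci equation the operators $dc_i$ on the tangent space commute. The tangent space is an orthogonal sum of joint eigenspaces $V_\alpha$, with $\alpha\in\mathbb R^r$, on which $dc_i=\alpha_iI$. Up to sign, the vectors $\sum\alpha_ic_i$ are the curvature normals. Differentiating $x=\sum\lambda_ic_i$ gives $\sum\alpha_i\lambda_i=1$.

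*Step 2: the curvatures.* Differentiate $\nabla\sigma_4(\sum t_ic_i)=4\sum t_i^3c_i$ along $v\in V_\alpha$, with $t$ fixed. This gives
$$\Big(\sum\alpha_it_i\Big)\,\sigma_4''\Big(\sum t_ic_i\Big)v=4\Big(\sum\alpha_it_i^3\Big)v. \tag{15}$$
Hence $\sum\alpha_it_i^3=0$ whenever $\sum\alpha_it_i=0$.

Let $\epsilon_1,\dots,\epsilon_r$ be the standard basis of $\mathbb R^r$. The choice $t=\alpha_j\epsilon_i-\alpha_i\epsilon_j$ shows that the nonzero entries of $\alpha$ have the same modulus. The choice $t=\alpha_i\epsilon_i+\alpha_j\epsilon_j-2\alpha_l\epsilon_l$ then excludes three nonzero entries. So $\alpha$ is proportional to some $\epsilon_i$ or $\epsilon_i\pm\epsilon_j$. Together with $\sum\alpha_i\lambda_i=1$, this leaves finitely many possibilities. By continuity, the vectors $\alpha$ and their multiplicities are constant on $M$. Thus $M$ is isoparametric.

*Step 3: connectedness.* Join $i$ to $j$ when some $\alpha$ is proportional to $\epsilon_i\pm\epsilon_j$. We claim that this graph is connected. Otherwise the indices split into nonempty sets $J,J'$, with every $\alpha$ supported in one of them. Put $z=\sum_Jc_i$ and $z'=\sum_{J'}c_i$.

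By (12) and (15), $\sigma_4''(\sum t_ic_i)$ acts on $c_i$ by $12t_i^2$, and on $V_\alpha$ by $4t_i^2$ or $4(t_i^2\mp t_it_j+t_j^2)$. So $\sigma_4''(z)$ and $\sigma_4''(z')$ have their eigenvalues in $\{0,4,12\}$, and their kernels are orthogonal complements. The projection $P$ onto $\ker\sigma_4''(z')$ is therefore a fixed polynomial in either of these operators.

Along each $V_\alpha$, one of $z,z'$ has zero derivative. Hence $P$ is constant on $M$. By (12), $\Phi(x)=\Phi(Px)+\Phi(x-Px)$ on the normal spaces, and so everywhere. This contradicts indecomposability.

*Step 4: identification.* After changing the signs of some pairs $(c_i,\lambda_i)$, we may assume that the edges of a spanning tree come from vectors $\epsilon_i-\epsilon_j$. The group $\mathcal W$ generated by the reflections along the $\alpha$ then contains all permutations.

Suppose that every $\alpha$ is proportional to some $\epsilon_i-\epsilon_j$. Then $u=\sum c_i$ is constant on $M$. The cubic form $\sigma_3=\frac14\langle\nabla\sigma_4,u\rangle$ has gradient $\frac14\sigma_4''u=3\sum t_i^2c_i$ on the normal spaces. By Lemma 4.4, $\Phi$ is of type I.

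Otherwise $\mathcal W$ is $B_r$ or $D_r$, and it acts irreducibly because $r\ge3$. The normal of a hyperplane containing $M$ would be orthogonal to all curvature normals. A product structure would divide them between two orthogonal proper subspaces. Irreducibility excludes both, so Thorbergsson's theorem applies.

Since $M$ lies in no hyperplane, it lies on only one sphere, so the centre of the orbit is $0$. Thus $E=\mathfrak p$, a normal space is $\mathfrak a$, and $\mathcal W$ is the Weyl group. The fields $c_i$ are $K$-equivariant, so (12) gives $\Phi(g\sum t_ic_i)=\sum\phi(t_i)$ for all $g\in K$. Hence $\Phi$ is of type III. ∎

These lemmas yield the classification.

**Theorem 4.6** Let $E$ have finite dimension, and let $\Phi$ be analytic near a minimizer $0$ with $\Phi(0)=0$ and positive definite Hessian. Use this Hessian as the inner product. Every method (1) keeps its scalar order at $0$ for $f=\nabla\Phi$ if and only if there is an orthogonal decomposition $E=E_1\oplus\dots\oplus E_N$ such that, near $0$,
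$$\Phi(x_1+\dots+x_N)=\Phi_1(x_1)+\dots+\Phi_N(x_N),$$
where each $\Phi_j$ is spectral of type I, II or III.

**Proof.** For an orthogonal sum, trees are evaluated componentwise. By Theorem 2.2, the sum is faithful if and only if each summand is. Sufficiency now follows from Lemma 4.2.

For necessity we may assume that $\Phi$ is indecomposable. If it is quadratic, then $E=\mathbb R$ and it is of type I. Otherwise Lemma 4.3 applies. If $\phi$ is even, we use Lemma 4.5. If it is not, we use Lemma 4.4 with $u=\nabla\sigma_1$. ∎

**Remark 4.7** The three types overlap, and each can be made explicit. Type I is listed in [11]. Type III is read from Cartan's list of symmetric spaces, and includes sums of an even function of the singular values of real, complex or quaternionic matrices with at least three rows and columns. By [17], the form $Q$ in type II is either $\pm(\|u\|^4-6\|u\|^2\|v\|^2+\|v\|^4)$ for a possibly trivial orthogonal splitting $x=u+v$, or the Cartan–Münzner polynomial of an isoparametric hypersurface with four principal curvatures. The classification of these hypersurfaces was completed in [5].

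**Remark 4.8** Theorem 4.6 says nothing about saddle points, infinite dimension, or systems that are not gradients. Theorem 2.2 still applies to them.

## 5 Test problems

All results in this section are exact computations. Let $\Phi(x)-\frac12\|x\|^2$ be a quartic form, so that $f(x)=x+\{x,x,x\}$ with $\{\cdot,\cdot,\cdot\}=m_3/6$. For these potentials, a single method decides faithfulness:
$$y=x+s,\qquad T=f'(x)^{-1}f'(y),\qquad F(x)=x+\Big[3(I+2T)^{-1}+\tfrac8{27}(I-T)^3\Big]s. \tag{16}$$
Like the methods of [13], it evaluates $f$ once and $f'$ twice. It is tuned to this class of problems and does not have high order on general equations.

Put $C=\{x,x,\cdot\}$. Then $y=2Cx+O(\|x\|^5)$, and
$$x+3(I+2T)^{-1}s=6\big(f'(x)+2f'(y)\big)^{-1}\{y,y,x\}=8\{Cx,Cx,x\}+O(\|x\|^9).$$
Also $I-T=3C+O(\|x\|^4)$ and $s=-x+O(\|x\|^3)$. Therefore
$$F(x)=8\big(\{Cx,Cx,x\}-C^3x\big)+O(\|x\|^9). \tag{17}$$
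The vanishing of the bracket is the only nontrivial identity in Theorem 3.1(ii). So, in finite dimension, (16) has order at least nine if $\Phi$ is in the list of Theorem 4.6, and order exactly seven if it is not.

**Problem 1.** On $\mathbb R^2$, take
$$f_1(x)=x_1+x_1^3+\kappa x_1x_2^2,\qquad f_2(x)=x_2+x_2^3+\kappa x_1^2x_2.$$
The computation (7), with $k=3$ and $b=\kappa/3$, shows that $x_1^6x_2$ has coefficient $-\frac89\kappa(\kappa-1)(\kappa-3)$ in the second component of (17). The potential is separable for $\kappa=0$, radial for $\kappa=1$, and separable in $x_1\pm x_2$ for $\kappa=3$. The order is at least nine for these three values and exactly seven for all others.

**Problem 2.** On real rectangular matrices, take $f(X)=X+XX^{\mathsf T}X$. The rank-one matrices $u_iv_i^{\mathsf T}$ of a singular value decomposition form a frame. Every method keeps its scalar order at $0$, and (16) has order at least nine.

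**Problem 3.** Let $P_0,\dots,P_m$ be symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$, and take
$$f(x)=x+\|x\|^2x+\sum_{i=0}^m\langle P_ix,x\rangle P_ix.$$
The form $h=\sum\langle P_ix,x\rangle^2$ satisfies $\|\nabla h\|^2=16h\|x\|^2$. Hence $Q=2h-\|x\|^4$, which up to sign is the quartic of Ferus, Karcher and Münzner [8], satisfies (10). The potential is of type II with $\phi(t)=(t^2+t^4)/2$, so every method keeps its scalar order at $0$.

For four such matrices on $\mathbb R^{16}$, the regular level sets of $Q$ on the sphere are inhomogeneous hypersurfaces of Ozeki and Takeuchi [8, 14]. They are not orbits of any group of isometries. Nevertheless, from every starting point near $0$, each weighted-Newton method reduces to at most two scalar iterations.
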